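\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathscr X}
\newcommand{\cY}{\mathscr Y}
\newcommand{\cV}{\mathscr V}
\newcommand{\cE}{\mathcal E}
\newcommand{\fE}{\mathfrak E}
\newcommand{\fR}{\mathfrak R}
\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathsf E}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Mac}{\mathrm{Mac}}

\title{Sharp limits on recovering the fundamental solution of an operator differential Riccati equation from particular solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The max-plus fundamental solution of Dower and McEneaney is built from one particular solution of an operator differential Riccati equation and two auxiliary equations. It is determined how far the auxiliary equations can be replaced by further particular solutions. The state space is a real separable Hilbert space of dimension $2\le n\le\infty$, initial data lie in the unit ball, and the equations obey uniform bounds on a fixed horizon. If their transition operators are uniformly invertible, the best choice of $k\ge5$ particular solutions amplifies errors by a factor of exact order $1+\mu/\log k$. Here data errors are measured in any unitarily invariant norm, $\mu$ is the best constant with which that norm dominates the Macaev norm, and the result is measured in operator norm. For operator norm errors the factor is of order $1+\log n/\log k$, and no finite family is stable when $n=\infty$. For Hilbert--Schmidt errors, five solutions give a Lipschitz bound in every dimension, while four do not when $n=\infty$. Without uniform invertibility, uniformly continuous recovery in finite dimension from values at the final time takes $n^2/2+O(n)$ solutions.
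\end{abstract}

\section{Introduction}
This paper determines how many particular solutions are needed for stable recovery of the general solution of an operator differential Riccati equation
\begin{equation}\label{eq:ric}
\dot P(t)=A'P(t)+P(t)A+P(t)\,\Sigma\,P(t)+C .
\end{equation}
Here $A$ generates a $C_0$-semigroup on a real separable Hilbert space $\cX$ of dimension $2\le n\le\infty$, while $\Sigma=\sigma\sigma'$ and $C$ are bounded, self-adjoint and non-negative. The question is prompted by the max-plus dual space fundamental solution of Dower and McEneaney \cite{DM}, which extends that of \cite{M} to Hilbert space. Its kernel propagates a whole class of initial data, yet is built from a single particular solution \cite[Theorem 3.6 and Section 4.1]{DM}. The construction also requires two auxiliary operator equations, which involve the coefficients. If these could be dispensed with, a few runs of any solver for \eqref{eq:ric} would supply the fundamental solution.

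For matrices there is a classical reason to expect this. Harnad, Winternitz and Anderson \cite{HWA} express the general solution through five generic particular solutions, and through four in the real symmetric case. Such superposition laws have been proposed as numerical methods \cite{RW,SW}, and are surveyed in \cite{CL}. To the author's knowledge, neither their optimal conditioning nor their stability in Hilbert space has been determined. Other max-plus fundamental solutions \cite{De,DZ} are, like that of \cite{DM}, computed from the coefficients.

Fix a horizon, let the initial data range over the unit ball, and consider equations that obey the uniform bounds of Section \ref{sec:ric}. Call them \emph{reversible} if the inverses of their transition operators are also uniformly bounded. This covers short horizons when $A$ generates a group. Suppose that $k\ge5$ particular solutions are known to within $\eps$ in a unitarily invariant norm $\|\cdot\|_\phi$. Theorem \ref{thm:main} shows that, for reversible equations, the least worst-case operator norm error in the general solution has order
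\[
\min\Bigl\{1,\ \eps\Bigl(1+\frac{\mu}{\log k}\Bigr)\Bigr\},
\qquad
\mu=\sup_{\|E\|_\phi\le1}\ \sum_j\frac{s_j(E)}{j},
\]
where $s_j$ denotes the singular values. The constants do not depend on $n$, $k$, $\eps$ or the norm. Thus, in infinite dimension, a stable superposition law exists precisely when the error norm dominates the Macaev norm $\sum_j s_j/j$. The Hilbert--Schmidt norm does so, and the operator norm does not. In contrast, one solution together with the auxiliary operators is stable in operator norm in every dimension.

The examples behind the lower bound satisfy the standing assumptions of \cite{DM}. When $\mu/\log k$ is large, the same lower bound holds at every reversible equation with uniformly bounded coefficients (Theorem \ref{thm:local}). The restriction $k\ge5$ is necessary (Theorem \ref{thm:four}), as is reversibility (Theorem \ref{thm:irrev}).

The development reduces the problem to estimating the distance of an operator from the scalars by its commutators with the initial data. The role of the Macaev norm in such questions was discovered by Voiculescu \cite{V}; see also \cite[Section 8]{V2}. He showed that every finite tuple has quasicentral approximate units relative to any normed ideal strictly larger than the Macaev ideal, and that some tuples have none relative to the Macaev ideal itself. The lower bound below adapts his cutoff argument to finite dimension and to real skew-adjoint operators. The upper bound needs an estimate for all bounded operators, uniformly in the dimension, and is obtained from an explicit family.

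Section \ref{sec:ric} poses the recovery problem, Section \ref{sec:comm} proves the commutator estimates, and Section \ref{sec:rec} applies them. Conclusions follow in Section \ref{sec:conc}. A standard representation formula is verified in the appendix.

\section{Operator differential Riccati equation}\label{sec:ric}

\subsection{Riccati and auxiliary equations}
An instance of \eqref{eq:ric} is denoted by $\cE=(A,\Sigma,C)$. Bounded $A$ is allowed. Mild solutions exist locally, are unique, and coincide with weak solutions \cite[Theorem 2.4 and Remark 2.6]{DM}, \cite{BDDM}. Let $\Phi_t(M)$ denote the value at time $t$ of the solution with initial value $M$, and let $\B$ denote the set of self-adjoint contractions on $\cX$. From now on $P(t)=\Phi_t(0)$. Define the transition operator $F$ and the Gramian $G$ as the mild solutions of
\begin{equation}\label{eq:aux}
\dot F=(A'+P\Sigma)F,\quad F(0)=I,\qquad \dot G=F'\Sigma F,\quad G(0)=0 .
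\end{equation}
These are the auxiliary equations of \cite[Section 2.2]{DM}, with normalized initial data.

Fix $K\ge3$. Let $\fE_K$ be the class of equations for which $P$ exists on $[0,1]$ and
\begin{equation}\label{eq:class}
\|P(t)\|\le K,\qquad \|F(t)\|\le K,\qquad \|G(t)\|\le1-1/K,\qquad t\in[0,1].
\end{equation}
The \emph{reversible} class $\fR_K\subset\fE_K$ is defined by the further condition that $F(1)$ is invertible, with $\|F(1)^{-1}\|\le K$. Since $F(t)=e^{A't}+O(t)$, every equation belongs to some $\fE_K$ once a sufficiently short horizon is rescaled to one. It belongs to some $\fR_K$ if $A$ generates a group.

Throughout, $c$ denotes a positive constant that depends only on $K$ and may change from line to line. A hat marks objects belonging to a second equation $\hat\cE$. The following formula is classical for matrices \cite{Re}.

\begin{lemma}\label{lem:lft}
If $\cE\in\fE_K$, $M\in\B$ and $t\in[0,1]$, then $\Phi_t(M)$ exists and
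\begin{equation}\label{eq:lft}
\Phi_t(M)=P(t)+F(t)\,M\,(I-G(t)M)^{-1}F(t)' .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:lft}.
\end{proof}

The purpose of a fundamental solution is to evaluate $\Phi_1$. Two equations are therefore compared through
\[
d(\cE,\hat\cE)=\sup_{M\in\B}\|\Phi_1(M)-\hat\Phi_1(M)\| .
\]
It is also convenient to define
\[
\rho(\cE,\hat\cE)=\|P(1)-\hat P(1)\|+\min_\pm\|F(1)\pm\hat F(1)\|+\|G(1)-\hat G(1)\| .
\]
By \eqref{eq:class} and \eqref{eq:lft},
\begin{equation}\label{eq:d-rho}
d\le c\,\min\{1,\rho\}\qquad\text{on }\fE_K .
\end{equation}
That is, recovery from one solution and the auxiliary operators is Lipschitz in operator norm, uniformly in the dimension.

\subsection{Error norms}
Let $\phi$ be a norm on finitely supported real sequences that is invariant under permutations and sign changes, with $\phi(1,0,\dots)=1$. For a bounded operator $E$, set
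\[
s_j(E)=\inf_{\operatorname{rank}T<j}\|E-T\|,\qquad
\|E\|_\phi=\sup_N\phi(s_1(E),\dots,s_N(E),0,\dots)\in[0,\infty].
\]
Examples are the operator norm, the Schatten norms $\|\cdot\|_p$, and the Macaev norm $\|E\|_\Mac=\sum_js_j(E)/j$. It is standard \cite{GK} that
\[
\|E\|\le\|E\|_\phi=\|E'\|_\phi\le\|E\|_1,\qquad
\|T_1ET_2\|_\phi\le\|T_1\|\,\|E\|_\phi\,\|T_2\| .
\]
Moreover, $\|\cdot\|_\phi$ is a supremum of norms equivalent to $\|\cdot\|$, so it obeys the triangle inequality for sums and integrals. In particular, for bounded skew-adjoint $X$,
\begin{equation}\label{eq:conj}
\|e^{-Xt}Te^{Xt}-T\|_\phi\le|t|\,\|[X,T]\|_\phi,\qquad [X,T]=XT-TX .
\end{equation}
Define $\mu\in[1,\infty]$ as the supremum of $\|E\|_\Mac$ over finite rank operators on $\cX$ with $\|E\|_\phi\le1$. If $\mu<\infty$, then $\|E\|_\Mac\le\mu\|E\|_\phi$ for every bounded $E$.

\subsection{Recovery problem}
For $k\ge1$ and $\eps>0$, define
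\[
\omega_k(\eps)=\inf_{M_1,\dots,M_k\in\B}\ \sup\Bigl\{d(\cE,\hat\cE)\ \Big|\ \cE,\hat\cE\in\fR_K,\ \max_j\|\Phi_1(M_j)-\hat\Phi_1(M_j)\|_\phi\le\eps\Bigr\}.
\]
Suppose the values $\Phi_1(M_j)$ are supplied with error at most $\eps$. No method has worst-case error below $\omega_k(\eps)/2$, because the same data are admissible for both members of any pair above. Conversely, selecting any equation in $\fR_K$ consistent with the data shows that the optimal error is at most $\omega_k(2\eps)$.

If whole trajectories are supplied, the constraint becomes
\begin{equation}\label{eq:traj}
\max_j\sup_{t\in[0,1]}\|\Phi_t(M_j)-\hat\Phi_t(M_j)\|_\phi\le\eps .
\end{equation}
The resulting quantity is denoted by $\underline\omega_k(\eps)$, and is at most $\omega_k(\eps)$.

\section{Commutator estimates}\label{sec:comm}
Constants in this section are absolute, and distances are taken in operator norm. On the complexification $\cX_{\mathbb C}$, let $(x,y)$ denote the \emph{bilinear} extension of the inner product, so that $(x,y)=0$ means $x\perp\bar y$. Complexification preserves singular values. Recall that fewer than $N$ homogeneous quadratic equations in $N$ complex unknowns always have a nonzero solution.

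\subsection{Almost commuting rotations}
The first lemma uses a slowly varying cutoff along the spans of words, as in \cite{V}. Such a cutoff is self-adjoint, whereas a real skew-adjoint operator is needed here. The remedy is to start from a vector whose images under short words span an isotropic subspace. This is analogous to the choice of a quantum error correcting code in \cite{KLV}.

\begin{lemma}\label{lem:rot}
Let $\mathcal S$ be a set of at most $m\ge1$ contractions on $\cX$ that is closed under adjoints, and let $0<\nu<1+\mu/\log(m+1)$. There is a finite rank skew-adjoint $X$ with $\|X\|=1$ and
\[
\|[X,S]\|_\phi\le64/\nu\qquad\text{for all }S\in\mathcal S .
\]
\end{lemma}
\begin{proof}
If $\nu\le2$, any skew-adjoint $X$ of rank two and norm one will do. Otherwise set $q=m+1$, so that $\nu/2<\mu/\log q$. Choose a finite $N$ with $2\le N\le n$, and a non-increasing sequence $s_j\ge0$ vanishing for $j>N$, such that
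\[
\phi(s)\le1,\qquad \sum_js_j/j\ge\tfrac{\nu}{2}\log q .
\]
Let $h\ge0$ be the largest integer with $q^{2h}<N$.

There are at most $q^r$ words of length at most $r$ in the elements of $\mathcal S$, including the identity. Hence there is a nonzero $z\in\cX_{\mathbb C}$ with $(z,wz)=0$ for every word $w$ of length at most $2h$. Let $\cV_r$ be the complex span of the vectors $wz$ with $w$ of length at most $r$. Then $\dim\cV_r\le q^r$. Also $\cV_h\perp\overline{\cV_h}$, because $(w_1z,w_2z)=(z,w_1'w_2z)$.

Let $\Pi_r$ be the orthogonal projection onto $\cV_r$, with $\Pi_{-1}=0$, and put
\[
D_r=\Pi_r-\Pi_{r-1},\qquad Y=\sum_{r=0}^hs_{q^r}\Pi_r .
\]
For $S\in\mathcal S$, the inclusions $S\cV_r\subset\cV_{r+1}$ give $(I-\Pi_r)S\Pi_r=D_{r+1}SD_r$. Therefore
\[
[S,Y]=T(S)-T(S')^*,\qquad T(S)=\sum_{r=0}^hs_{q^r}D_{r+1}SD_r .
\]
The summands of $T(S)$ have mutually orthogonal initial spaces and mutually orthogonal ranges. If $q^{r-1}<j\le q^r$, then $T(S)\Pi_{r-1}$ has rank less than $j$, so
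\[
s_j(T(S))\le\|T(S)(I-\Pi_{r-1})\|\le s_{q^r}\le s_j .
\]
Thus $\|[S,Y]\|_\phi\le2$.

Let $\bar Y$ be the complex conjugate of $Y$, and set $X=i(Y-\bar Y)$. This operator is skew-adjoint and commutes with conjugation, so it is the complexification of a real skew-adjoint operator. It satisfies $\|[X,S]\|_\phi\le4$. As $\bar Yz=0$, the vector $z$ is an eigenvector of $X$, and $\|X\|\ge\sum_{r\le h}s_{q^r}$. Finally, $N\le q^{2h+2}$ and monotonicity of $s$ give
\[
\tfrac\nu2\log q\le(1+\log q)\sum_{r=0}^{2h+2}s_{q^r}\le3(1+\log q)\|X\|\le8\|X\|\log q .
\]
So $\|X\|\ge\nu/16$, and normalizing $X$ completes the proof.
\end{proof}

\subsection{An optimal family}
The next lemma shows that Lemma \ref{lem:rot} is sharp for every $m\ge2$, every dimension and every norm.

\begin{lemma}\label{lem:rigid}
For each $m\ge2$ there are $S_1,\dots,S_m\in\B$ such that, for every bounded $X$ and every $\phi$ with $\mu<\infty$,
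\[
\dist(X,\R I)\le c\Bigl(1+\frac{\mu}{\log m}\Bigr)\max_j\|[X,S_j]\|_\phi .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a model space.} Let $\Omega$ be $\Z$ or $\Z/L\Z$. Let $\cY$ have an orthonormal basis $e_\alpha$ indexed by the finite subsets of $\Omega$, and assume $\dim\cY\le n$. For finite $\beta\subset\Omega$ and $a\in\Z$, define self-adjoint involutions by
\[
U_\beta e_\alpha=e_{\alpha\triangle\beta},\qquad
V_\beta e_\alpha=(-1)^{|\alpha\cap\beta|}e_\alpha,\qquad
R_ae_\alpha=e_{a-\alpha}.
\]
An operator commuting with all $V_\beta$ is diagonal. If it also commutes with all $U_\beta$, it is scalar. For finite $J\subset\Omega$, put
\[
\E_J(X)=4^{-|J|}\sum_{\beta,\gamma\subset J}U_\beta V_\gamma XV_\gamma U_\beta .
\]
These maps are contractions, and $\E_{J_1}\E_{J_2}=\E_{J_1\cup J_2}$. Splitting each index $\alpha$ into $\alpha\cap J$ and $\alpha\setminus J$ writes $\cY$ as a tensor product. In this form $\E_J$ is the normalized partial trace
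\[
\E_J(D)=I\otimes2^{-|J|}\sum_{\alpha\subset J}D_{\alpha\alpha}.
\]
For unit vectors $u,v$ in the second factor, apply Ky Fan's inequality \cite{GK} to the orthonormal systems $e_\alpha\otimes u$ and $e_\alpha\otimes v$. This yields
\begin{equation}\label{eq:kyfan}
\|\E_J(D)\|\le a_{|J|}(D),\qquad a_h(D)=2^{-h}\sum_{j\le2^h}s_j(D).
\end{equation}
The sequence $a_h(D)$ is non-increasing, and $\sum_{h\ge0}a_h(D)\le2\|D\|_\Mac$.

Intervals will denote images in $\Omega$ of intervals of integers. For $\ell\ge1$, let $\mathcal T_\ell$ consist of $R_0$, $R_\ell$, and all $U_\beta,V_\beta$ with $\beta\subset[0,\ell)$. The claim is that every bounded $X$ on $\cY$ satisfies
\begin{equation}\label{eq:model}
\dist(X,\R I)\le20\,(1+2\mu/\ell)\,\eta,\qquad \eta=\max_{T\in\mathcal T_\ell}\|[X,T]\|_\phi .
\end{equation}
The operator $W=R_\ell R_0$ translates indices by $\ell$. Define $\Psi(X)=\E_{[0,\ell)}(WXW^{-1})$, so that
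\[
\Psi^r(X)=\E_{[0,r\ell)}(W^rXW^{-r}).
\]
As $\Psi$ averages conjugations by products of four members of $\mathcal T_\ell$, the operator $D=X-\Psi(X)$ has $\|D\|_\phi\le4\eta$. If $(r-1)\ell\le|\Omega|$, telescoping and \eqref{eq:kyfan} give
\[
\|X-\Psi^r(X)\|\le\sum_{i<r}a_{i\ell}(D)\le\|D\|+\frac1\ell\sum_{h\ge1}a_h(D)\le\delta,
\]
where $\delta=4(1+2\mu/\ell)\eta$. If $\Omega$ is finite, take $r=\lceil L/\ell\rceil$. Then $\Psi^r(X)$ is scalar, and \eqref{eq:model} follows.

Suppose $\Omega=\Z$. Since $\E_{[0,r\ell)}$ fixes $\Psi^r(X)$, one has $\|X-\E_{[0,r\ell)}X\|\le2\delta$ for all $r$. Conjugating by $R_0$ and using $\|X-R_0XR_0\|\le\eta$ gives $\|X-\E_{(-r\ell,0]}X\|\le2\delta+2\eta$. Hence
\[
\|X-\E_{(-r\ell,r\ell)}X\|\le4\delta+2\eta\le5\delta .
\]
Any weak operator cluster point of $\E_{(-r\ell,r\ell)}X$ as $r\to\infty$ commutes with all $U_\beta$ and $V_\beta$, and so is scalar. This proves \eqref{eq:model}.

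\emph{Step 2: two operators on $\cX$.} The following use of block matrices is familiar from the generator problem for operator algebras \cite{OZ}. If $n=\infty$, take $\Omega=\Z$. If $8\le n<\infty$, choose $L$ with $4\cdot2^L\le n<8\cdot2^L$. Write $\cX=\cX_1\oplus\dots\oplus\cX_b$ with $4\le b\le8$, where the first four summands are copies of $\cY$ and the others have no larger dimension.

Let $\Pi_a$ project onto $\cX_a$. Let $\iota_a:\cX\to\cY$ be $\Pi_a$ followed by an isometry, which is onto for $a\le4$. Put $(T_1,\dots,T_4)=(R_0,R_1,U_{\{0\}},V_{\{0\}})$ and $\Xi_a=\iota_1'\iota_a$, and define
\[
S_1=\sum_a\frac a8\,\Pi_a,\qquad
S_2=\frac1{15}\Bigl(\sum_{a\le4}\iota_a'T_a\iota_a+\sum_{a\ge2}(\Xi_a+\Xi_a')\Bigr).
\]
Both belong to $\B$.

Given $X$ on $\cX$, let $\eta=\max_j\|[X,S_j]\|_\phi$. Each $\Pi_a$ is a Lagrange interpolation polynomial in $S_1$. Furthermore, $\Xi_1=\Pi_1$ and
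\[
\Xi_a=15\,\Pi_1S_2\Pi_a\quad(a\ge2),\qquad
\iota_1'T_a\iota_1=15\,\Xi_aS_2\Xi_a'\quad(a\le4).
\]
By the Leibniz rule, the commutator of $X$ with each of these operators has $\phi$-norm at most $c\eta$. The compression $X_1=\iota_1X\iota_1'$ satisfies $[X_1,T]=\iota_1[X,\iota_1'T\iota_1]\iota_1'$. So \eqref{eq:model} with $\ell=1$ gives $\xi\in\R$ with $\|X_1-\xi I\|\le c(1+\mu)\eta$. Since $\Xi_a'\Xi_a=\Pi_a$,
\[
\Pi_a(X-\xi I)=\iota_a'(X_1-\xi I)\iota_a-\Xi_a'[X,\Xi_a].
\]
Summing over $a$ yields
\begin{equation}\label{eq:glue}
\|X-\xi I\|\le8\|X_1-\xi I\|+c\eta .
\end{equation}
After padding the family with zeros, this proves the lemma for $m<12$.

\emph{Step 3: the remaining cases.} If $m\ge12$, let $\ell$ be the largest integer with $2^{\ell+1}+4\le m$. Adjoin to $S_1,S_2$ the operators $\iota_1'T\iota_1$ for $T\in\mathcal T_\ell$, of which there are at most $2^{\ell+1}+2$. As $\ell$ is comparable with $\log m$, the assertion follows from \eqref{eq:model} and \eqref{eq:glue}.

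If $n<8$, take $\cY=\R$ and $b=n$, and omit the $T_a$ from $S_2$. Then $X_1$ is scalar, and \eqref{eq:glue} gives the assertion for every $m$.
\end{proof}

\section{Recovering the fundamental solution}\label{sec:rec}

\subsection{Optimal error for reversible equations}
As in the matrix case \cite{HWA}, three particular solutions determine $\Phi_1$ up to an orthogonal change of variables. The following lemma makes this quantitative, and uses further solutions to remove the ambiguity.

\begin{lemma}\label{lem:red}
Let $\mathcal S\subset\B$ and $1\le\Lambda<\infty$ satisfy $\dist(X,\R I)\le\Lambda\sup_{S\in\mathcal S}\|[X,S]\|_\phi$ for all bounded $X$. Let $\cE,\hat\cE\in\fR_K$, and suppose that $\|\Phi_1(M)-\hat\Phi_1(M)\|_\phi\le\eps$ for
\begin{equation}\label{eq:data}
M\in\{0,\ I,\ \tfrac12I\}\cup\{(2I+S)^{-1}\mid S\in\mathcal S\}\subset\B .
\end{equation}
Then $\rho(\cE,\hat\cE)\le c\Lambda\eps$. In particular,
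\begin{equation}\label{eq:rho-d}
\rho\le c\,d\qquad\text{on }\fR_K .
\end{equation}
\end{lemma}
\begin{proof}
Evaluate all operators at time one, and write $T_1\approx T_2$ for $\|T_1-T_2\|_\phi\le c\eps$. The choice $M=0$ gives $P\approx\hat P$. For the other $M$ in \eqref{eq:data}, Lemma \ref{lem:lft} gives
\[
(\Phi_1(M)-P)^{-1}=(F^{-1})'(M^{-1}-G)F^{-1},
\]
which has norm at most $4K^2$. Apply the identity $T_1^{-1}-T_2^{-1}=T_1^{-1}(T_2-T_1)T_2^{-1}$ to this operator and its counterpart for $\hat\cE$. With $X=\hat F^{-1}F$, it follows that
\[
M^{-1}-G\approx X'(M^{-1}-\hat G)X .
\]
Taking $M^{-1}=I$, $2I$ and $2I+S$, and subtracting,
\[
X'X\approx I,\qquad X'\hat GX\approx G,\qquad X'SX\approx S .
\]
Hence $X'[X,S]\approx0$. Since $\|X\|,\|X^{-1}\|\le K^2$, also $[X,S]\approx0$ for all $S\in\mathcal S$.

By hypothesis, $\|X-\xi I\|\le c\Lambda\eps$ for some $\xi\in\R$. For any unit vector $x$, $X'X\approx I$ gives $|\,\|Xx\|-1|\le c\eps$, so $|\,|\xi|-1|\le c\Lambda\eps$. Thus $\|X\pm I\|\le c\Lambda\eps$ for one choice of sign. The bound on $\rho$ follows from $F\pm\hat F=\hat F(X\pm I)$ and $X'\hat GX\approx G$.

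For \eqref{eq:rho-d}, it suffices to verify the hypothesis for $\mathcal S=\B$, the operator norm, and $\Lambda=2$. Let $\eta=\sup_{S\in\B}\|[X,S]\|$, fix a unit vector $u_0$, and set $\xi=\langle u_0,Xu_0\rangle$. Taking $S$ to be the projection onto $u_0$ gives $\|(X-\xi I)u_0\|\le\eta$. Any unit vector $u$ equals $Su_0$ for a self-adjoint involution $S$, so $\|(X-\xi I)u\|\le2\eta$.
\end{proof}

For $k\ge2$, define $\Lambda_k=1+\mu/\log k\in(1,\infty]$.

\begin{theorem}\label{thm:main}
For $K\ge3$ there is a constant $c$, depending only on $K$, such that for all $2\le n\le\infty$, all $\phi$, all $k\ge5$ and all $\eps>0$,
\[
c^{-1}\min\{1,\eps\Lambda_k\}\ \le\ \underline\omega_k(\eps)\ \le\ \omega_k(\eps)\ \le\ c\,\min\{1,\eps\Lambda_k\}.
\]
The initial data achieving the upper bound depend only on $\cX$ and $k$.
\end{theorem}
\begin{proof}
If $\mu=\infty$, the upper bound is contained in \eqref{eq:d-rho}. Otherwise, apply Lemma \ref{lem:red} to the family of Lemma \ref{lem:rigid} with $m=k-3$, and then apply \eqref{eq:d-rho}.

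For the lower bound, let $X$ be skew-adjoint with $\theta=\|X\|\le1$, and consider
\begin{equation}\label{eq:pair}
\cE=(-I,\ \tfrac14I,\ \tfrac14I),\qquad \hat\cE=(-I+X,\ \tfrac14I,\ \tfrac14I).
\end{equation}
For $\cE$, the operators $P,F,G$ are scalars $p,f,g$. They satisfy $0\le p\le\frac14$, $e^{-1}\le f\le1$ and $0\le g\le\frac14$ on $[0,1]$. Differentiation shows that
\[
\hat\Phi_t(M)=e^{-Xt}\Phi_t(M)e^{Xt},\qquad \hat P=pI,\quad \hat F=fe^{-Xt},\quad \hat G=gI .
\]
So both equations lie in $\fR_K$. By Lemma \ref{lem:lft},
\[
[X,\Phi_t(M)]=f^2(I-gM)^{-1}[X,M](I-gM)^{-1}.
\]
Hence \eqref{eq:conj} gives $\|\hat\Phi_t(M)-\Phi_t(M)\|_\phi\le2\|[X,M]\|_\phi$ for $M\in\B$ and $t\in[0,1]$. On the other hand, $\|e^{-X}-I\|=2\sin(\theta/2)\le1$, so
\begin{equation}\label{eq:far}
\min_\pm\|e^{-X}\pm I\|\ge\theta/2 .
\end{equation}
Therefore $\rho(\cE,\hat\cE)\ge\theta/(2e)$.

Given $M_1,\dots,M_k\in\B$ and $0<\nu<1+\mu/\log(k+1)$, let $X_0$ be supplied by Lemma \ref{lem:rot}. Take $X=\theta X_0$ with $\theta=\min\{1,\eps\nu/128\}$. Then \eqref{eq:traj} holds, while $d(\cE,\hat\cE)\ge c^{-1}\min\{1,\eps\nu\}$ by \eqref{eq:rho-d}. Taking the supremum over $\nu$ completes the proof.
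\end{proof}

Choosing the trace norm and letting $\eps\to0$ shows that five exact values determine $\Phi_1$ within $\fR_K$, also when $n=\infty$.

\begin{remark}
The lower bound applies to the max-plus kernel itself. For \eqref{eq:pair}, the solution starting from $-2I$ is $\varpi(t)I$, with $\varpi$ strictly increasing and independent of $X$. So \cite[Assumptions 2.1 and 2.7]{DM} hold on $[0,1]$ with the basis operator $-2I$, and the class of initial data propagated there contains $\B$. The auxiliary operators $\mathcal Q(t)$ and $\mathcal R(t)$ of \cite{DM} equal $q(t)e^{-Xt}$ and $r(t)I$, for scalars $q>0$ and $r$ independent of $X$. By \cite[Lemma 3.5]{DM}, the diagonal blocks of the kernel do not depend on $X$, while
\[
\mathcal B^{1,2}_t=\frac{2q(t)}{\varpi(t)+2}\,e^{Xt}.
\]
The two kernels at time one therefore differ by an amount of order $\theta$.
\end{remark}

\begin{remark}
Choosing the initial data adaptively does not help a deterministic method. Run it on exact answers for the fixed equation $\cE$ of \eqref{eq:pair}, and construct $X$ from the resulting $M_j$. The same answers are then admissible for $\hat\cE$.

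When $n=\infty$, the generators in the proof of Theorem \ref{thm:main} may also be taken unbounded. Add to both an unbounded skew-adjoint operator acting on $\ker X$. All solutions are then conjugated by the same orthogonal group, and the estimates are unchanged.
\end{remark}

\subsection{The lower bound at a given equation}
The loss of accuracy does not depend on the scalar coefficients in \eqref{eq:pair}.

\begin{theorem}\label{thm:local}
There is a constant $c$, depending only on $K$, with the following property. Let $\cE\in\fR_K$ satisfy $\|A\|,\|\Sigma\|,\|C\|\le K$, and let $k\ge2$ satisfy $\Lambda_k\ge c$. For any $M_1,\dots,M_k\in\B$ and $\eps>0$, there is a finite rank skew-adjoint $X$ such that $\hat\cE=(A+X,\Sigma,C)$ lies in $\fR_{2K}$, satisfies \eqref{eq:traj}, and has
\[
d(\cE,\hat\cE)\ge c^{-1}\min\{1,\eps\Lambda_k\}.
\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:rot} to the $M_j$ together with $A/K$, $A'/K$, $\Sigma/K$ and $C/K$, obtaining $X_0$. If $\mu<\infty$, take $\nu=\Lambda_k/4$, which is allowed as $\log(k+5)\le3\log k$. Otherwise take $\nu\ge1/\eps$ as large as is needed below. Put $X=\theta X_0$.

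Equations \eqref{eq:ric} and \eqref{eq:aux} are now ordinary differential equations with polynomial right-hand sides. By Gronwall's inequality, there is $\theta_0\in(0,1]$, depending only on $K$, such that $\hat\cE\in\fR_{2K}$ for $\theta\le\theta_0$. All solutions starting in $\B$ are then bounded by $c$.

Call an operator-valued function \emph{small} if its $\phi$-norm is at most $c\theta/\nu$ on $[0,1]$. Suppose $\dot D=L_1D+DL_2+\Gamma$ with $\|L_1\|,\|L_2\|\le c$. By variation of constants, $D$ is small whenever $D(0)$ and $\Gamma$ are. Let $\Phi=\Phi_t(M)$ with $M\in\{0,M_1,\dots,M_k\}$. The functions $D_1=[X,\Phi]$, $D_2=\hat\Phi-\Phi$ and $D_3=\hat F-e^{-Xt}F$ satisfy
\begin{align*}
\dot D_1&=(A'+\Phi\Sigma)D_1+D_1(A+\Sigma\Phi)\\
&\qquad+[X,A']\Phi+\Phi[X,A]+\Phi[X,\Sigma]\Phi+[X,C],\\
\dot D_2&=(\hat A'+\Phi\Sigma)D_2+D_2(\hat A+\Sigma\hat\Phi)-D_1,\\
\dot D_3&=(\hat A'+\hat P\Sigma)D_3+(\hat P-P)\Sigma e^{-Xt}F+[A'+P\Sigma,\,e^{-Xt}]F .
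\end{align*}
So they are small in turn. The last step uses the case $M=0$ of the first two, together with \eqref{eq:conj}.

Smallness of $D_2$ gives \eqref{eq:traj} for $\theta=\min\{\theta_0,\eps\nu/c\}$. Smallness of $D_3$ and \eqref{eq:far} give
\[
\rho(\cE,\hat\cE)\ge\frac{\theta}{2K}-\frac{c\,\theta}{\nu}\ge\frac{\theta}{4K},
\]
once $\nu$ exceeds a constant depending on $K$. Apply \eqref{eq:rho-d} on $\fR_{2K}$.
\end{proof}

\subsection{Four particular solutions}
For real symmetric matrices there is a superposition law with four solutions \cite{HWA}. It has no Lipschitz counterpart in Hilbert space, even for errors in the trace norm, which is the strongest of the norms considered.

\begin{theorem}\label{thm:four}
Let $n=\infty$. For any $M_1,\dots,M_4\in\B$ and $\kappa>0$, there are $\cE,\hat\cE\in\fR_K$ with
\[
d(\cE,\hat\cE)>\kappa\,\max_j\sup_{t\in[0,1]}\|\Phi_t(M_j)-\hat\Phi_t(M_j)\|_1 .
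\]
\end{theorem}
\begin{proof}
For a self-adjoint $H=(H_{ab})$ on $\cX\oplus\cX$, write
\[
H[M]=H_{11}+H_{12}M+MH_{21}+MH_{22}M .
\]
The first claim is that, for any four bounded self-adjoint $M_j$,
\begin{equation}\label{eq:inf}
\inf\bigl\{\max_j\|H[M_j]\|_1\ \big|\ \|H\|=1,\ \operatorname{rank}H\le8\bigr\}=0 .
\end{equation}
The infimum is norm continuous in the $M_j$. Invertible self-adjoint operators form an open dense set, so all differences $M_i-M_j$, $i\ne j$, may be assumed invertible.

Let $\pi_j=(I\ \ M_j)$, so that $H[M_j]=\pi_jH\pi_j'$. For $j=3,4$, one has $\pi_j=\alpha_j\pi_1+\beta_j\pi_2$, with the invertible coefficients
\[
\alpha_j=(M_j-M_2)(M_1-M_2)^{-1},\qquad \beta_j=(M_1-M_j)(M_1-M_2)^{-1}.
\]
The operator $\Theta$ with rows $\alpha_3\pi_1$ and $\beta_3\pi_2$ is invertible. Up to invertible left factors, the four operators $\pi_j\Theta^{-1}$ are
\[
(I\ \ 0),\qquad(0\ \ I),\qquad(I\ \ I),\qquad(T\ \ I),
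\]
where $T=\beta_3\beta_4^{-1}\alpha_4\alpha_3^{-1}$. For skew-adjoint $Y$, set
\[
H=\Theta^{-1}\begin{pmatrix}0&Y\\-Y&0\end{pmatrix}(\Theta^{-1})' .
\]
Then $H[M_j]=0$ for $j\le3$, and $H[M_4]$ equals $TY-YT'$ up to fixed invertible factors.

The left essential spectrum of an operator on an infinite dimensional complex Hilbert space is nonempty \cite[Chapter XI]{Co}. That is, there are $\lambda\in\mathbb C$ and an orthonormal sequence $z_i\in\cX_{\mathbb C}$ with $\|Tz_i-\lambda z_i\|\to0$. Define
\[
Y_ix=(z_{i+1},x)\,z_i-(z_i,x)\,z_{i+1}.
\]
Then $\|Y_i\|=1$, and both $TY_i-\lambda Y_i$ and $Y_iT'-\lambda Y_i$ tend to zero in trace norm. The real and imaginary parts of $Y_i$, taken with respect to conjugation, are real skew-adjoint operators of rank at most four. One of them has norm at least $\frac12$. Using it as $Y$ and normalizing $H$ proves \eqref{eq:inf}.

Now fix $H$ as in \eqref{eq:inf}. Let $\cE$ have $A=\Sigma=C=2\eta I$, and obtain $\hat\cE$ by adding $\eta H_{21}$, $\eta H_{22}$ and $\eta H_{11}$ to these coefficients respectively. For small $\eta>0$, both equations lie in $\fR_K$. At time one,
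\[
(\hat P-P,\ \hat F-F,\ \hat G-G)=\eta\,(H_{11},H_{12},H_{22})+O(\eta^2),
\]
so $\rho(\cE,\hat\cE)\ge\eta-O(\eta^2)$. For solutions starting from $M_j$, the difference $D=\hat\Phi-\Phi$ satisfies
\[
\dot D=\eta\,(4D+2\Phi D+2D\hat\Phi)+\eta H[\hat\Phi],\qquad D(0)=0 .
\]
Since $\hat\Phi=M_j+O(\eta)$ and $\|H\|_1\le8$, variation of constants gives
\[
\|D(t)\|_1\le2\eta\|H[M_j]\|_1+O(\eta^2).
\]
In view of \eqref{eq:rho-d}, the theorem follows by choosing first $H$ and then $\eta$.
\end{proof}

\subsection{Equations that need not be reversible}
The setting of \cite{DM} allows arbitrary semigroups. For these, no fixed number of particular solutions works in all dimensions, whichever norm is used. Below, $uv'$ denotes the operator $x\mapsto\langle v,x\rangle u$.

\begin{theorem}\label{thm:irrev}
(i) Let $k\le n-2$ be finite, and let $M_1,\dots,M_k\in\B$ and $\eps>0$. There are $\cE,\hat\cE\in\fE_K$, with $\Sigma=C=0$ and contraction semigroups, such that \eqref{eq:traj} holds in trace norm and $d(\cE,\hat\cE)\ge2e^{-2}$.

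(ii) Let $n<\infty$. Let $k(n)$ be the least $k$ for which there are $M_1,\dots,M_k\in\B$ such that $d(\cE,\hat\cE)\to0$, uniformly on $\fE_K$, as $\max_j\|\Phi_1(M_j)-\hat\Phi_1(M_j)\|\to0$. Then
\[
\tfrac12n(n-1)\le k(n)\le\tfrac12n(n+1)+3n-1 .
\]
\end{theorem}
\begin{proof}
(i) The $k+1$ equations $(z,z)=0$ and $(z,M_jz)=0$ have a nonzero solution $z=u+iv$. After scaling, $u$ and $v$ are orthonormal, and each $M_j$ compresses to a scalar on their span. Put $\Pi=uu'+vv'$ and $J=uv'-vu'$. For $\lambda>0$, take
\[
A=-I-\lambda(I-\Pi),\qquad \hat A=A+\tfrac\pi2J .
\]
Then $\Phi_t(M)=e^{At}Me^{At}$ and $\hat\Phi_t(M)=e^{-\pi Jt/2}\Phi_t(M)e^{\pi Jt/2}$.

Both diagonal blocks of $[J,M_j]$ with respect to $\Pi$ vanish. Hence $[J,\Phi_t(M_j)]=e^{-(2+\lambda)t}[J,M_j]$, and \eqref{eq:conj} gives
\[
\|\hat\Phi_t(M_j)-\Phi_t(M_j)\|_1\le2\pi te^{-\lambda t}\le3/\lambda .
\]
For $M=uu'-vv'$, however, $\Phi_1(M)=e^{-2}M=-\hat\Phi_1(M)$. Take $\lambda=3/\eps$.

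(ii) For the lower bound, fix a unit vector $v$ and let $\Pi=I-vv'$. For self-adjoint $W$ with $Wv=0$ and $\|W\|=1$, put $G_W=\frac14(\Pi+W)$. The equation $(-I-\lambda\Pi,\ 2(1+\lambda)G_W,\ 0)$ lies in $\fE_K$, with
\[
P=0,\qquad F(1)=e^{-1}(vv'+e^{-\lambda}\Pi),\qquad G(1)=(1-e^{-2-2\lambda})G_W .
\]
As $\lambda\to\infty$, Lemma \ref{lem:lft} gives
\[
\Phi_1(M)\to e^{-2}h_M(W)\,vv',\qquad h_M(W)=\langle v,M(I-G_WM)^{-1}v\rangle .
\]
The operators $W$ form the unit sphere of a normed space of dimension $n(n-1)/2$. If $k$ is smaller than this, the Borsuk--Ulam theorem supplies $W$ with $h_{M_j}(W)=h_{M_j}(-W)$ for all $j$.

Let $u\perp v$ be a unit eigenvector of $W$ with eigenvalue $\pm1$, and let $M=uv'+vu'\in\B$. Then $(I-G_WM)^{-1}v=v+G_Wu$, so $h_M(W)=\langle u,G_Wu\rangle$, and likewise for $-W$. Thus $|h_M(W)-h_M(-W)|=\frac12$. For the equations belonging to $W$ and $-W$, the data differences tend to zero while $\liminf d\ge e^{-2}/2$.

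For the upper bound, choose $N=n(n+1)/2+n-1$ generic unit vectors $a_i$. Any $n$ of them are linearly independent, as are any $n(n+1)/2$ of the operators $a_ia_i'$. Use as initial data $0$, all $a_ia_i'$, and $\frac12a_ia_i'$ for $i\le2n-1$.

The triples $(P,F,G)$ with $P,G$ self-adjoint that obey the bounds \eqref{eq:class} form a compact set. Each defines a map $\Phi$ by \eqref{eq:lft}, continuously in the supremum norm on $\B$. So it suffices to show that two triples with equal data define the same map. For $s\in\{\frac12,1\}$,
\[
\Phi(s\,aa')-\Phi(0)=\bigl(s^{-1}-\langle a,Ga\rangle\bigr)^{-1}(Fa)(Fa)' .
\]
If $Fa\ne0$, the ratio of these two values determines $\langle a,Ga\rangle$. In all cases the two values therefore determine $Fa$ up to sign. So $Fa_i=\pm\hat Fa_i$ for $i\le2n-1$. As in real phase retrieval \cite{BCE}, one sign occurs at least $n$ times, and hence $F=\pm\hat F$.

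If $F=0$, both maps are constant and equal. Otherwise at most $n-1$ of the $a_i$ lie in $\ker F$. For the others, $\langle a_i,Ga_i\rangle=\langle a_i,\hat Ga_i\rangle$, which forces $G=\hat G$.
\end{proof}

\subsection{An illustrative example}
Consider the Schatten norm $\|\cdot\|_p$, $1\le p\le\infty$, with conjugate exponent $p'$. By H\"older's inequality and its case of equality, $\mu$ is the $\ell^{p'}$ norm of $(1/j)_{j\le n}$. Comparison with an integral shows that $\mu$ has order $\min\{p,\log n\}$. The amplification factor of Theorem \ref{thm:main} therefore has order
\[
1+\frac{\min\{p,\log n\}}{\log k}.
\]
For $p=2$, errors are measured in the $L^2$ norm of integral kernels, which is the representation used in the example of \cite[Section 4.5]{DM}. For reversible equations, five solutions then give a bound independent of the dimension. For $p=\infty$, a bounded factor requires $k\ge n^{a}$ for some fixed $a>0$, and any such power suffices. For $p=n=\infty$, the error does not tend to zero with $\eps$ for any finite $k$.

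\section{Conclusion}\label{sec:conc}
For reversible equations in infinite dimension, the auxiliary equations in the max-plus construction can be stably replaced by finitely many particular solutions exactly when the error norm dominates the Macaev norm. Five is then the least number that gives a Lipschitz bound. For operator norm errors, or for general semigroups, no finite number gives uniformly continuous recovery. These results concern the information contained in the solutions, and do not address the cost of reconstruction. The optimal growth with $n$ for four solutions, and the optimal number of whole trajectories in the non-reversible case, are not determined here.

\begin{thebibliography}{99}
\bibitem{BCE} R.~Balan, P.~Casazza, and D.~Edidin, \emph{On signal reconstruction without phase}, Appl. Comput. Harmon. Anal., 20 (2006), pp.~345--356.
\bibitem{BDDM} A.~Bensoussan, G.~Da Prato, M.~Delfour, and S.~Mitter, \emph{Representation and Control of Infinite Dimensional Systems}, 2nd ed., Birkh\"auser, 2007.
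\bibitem{CL} J.~F. Cari\~nena and J.~de Lucas, \emph{Lie systems: theory, generalisations, and applications}, arXiv:1103.4166, 2011.
\bibitem{Co} J.~B. Conway, \emph{A Course in Functional Analysis}, 2nd ed., Springer, 1990.
\bibitem{De} A.~Deshpande, \emph{Max-plus representation for the fundamental solution of the time-varying differential Riccati equation}, arXiv:0903.0405, 2009.
\bibitem{DM} P.~M. Dower and W.~M. McEneaney, \emph{A max-plus dual space fundamental solution for a class of operator differential Riccati equations}, SIAM J. Control Optim., 53 (2015), pp.~969--1002. Numbering follows arXiv:1404.7209.
\bibitem{DZ} P.~M. Dower and H.~Zhang, \emph{A new fundamental solution for a class of differential Riccati equations}, arXiv:1506.00738, 2015.
\bibitem{GK} I.~C. Gohberg and M.~G. Krein, \emph{Introduction to the Theory of Linear Nonselfadjoint Operators}, AMS, 1969.
\bibitem{HWA} J.~Harnad, P.~Winternitz, and R.~L. Anderson, \emph{Superposition principles for matrix Riccati equations}, J. Math. Phys., 24 (1983), pp.~1062--1072.
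\bibitem{KLV} E.~Knill, R.~Laflamme, and L.~Viola, \emph{Theory of quantum error correction for general noise}, Phys. Rev. Lett., 84 (2000), pp.~2525--2528.
\bibitem{M} W.~M. McEneaney, \emph{A new fundamental solution for differential Riccati equations arising in control}, Automatica, 44 (2008), pp.~920--936.
\bibitem{OZ} C.~L. Olsen and W.~R. Zame, \emph{Some $C^*$-algebras with a single generator}, Trans. Amer. Math. Soc., 215 (1976), pp.~205--217.
\bibitem{RW} D.~W. Rand and P.~Winternitz, \emph{Nonlinear superposition principles: a new numerical method for solving matrix Riccati equations}, Comput. Phys. Commun., 33 (1984), pp.~305--328.
\bibitem{Re} W.~T. Reid, \emph{Riccati Differential Equations}, Academic Press, 1972.
\bibitem{SW} M.~Sorine and P.~Winternitz, \emph{Superposition laws for solutions of differential matrix Riccati equations arising in control theory}, IEEE Trans. Automat. Control, 30 (1985), pp.~266--272.
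\bibitem{V} D.~Voiculescu, \emph{On the existence of quasicentral approximate units relative to normed ideals. Part I}, J. Funct. Anal., 91 (1990), pp.~1--36.
\bibitem{V2} D.-V. Voiculescu, \emph{Commutants mod normed ideals}, arXiv:1810.12497, 2018.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:lft}}\label{app:lft}
For $x\in\operatorname{dom}(A)$ and $y\in\cX$, the weak form of \eqref{eq:aux} is
\[
\langle x,F(t)y\rangle=\langle x,y\rangle+\int_0^t\langle(A+\Sigma P(s))x,\,F(s)y\rangle\,ds .
\]
Thus $t\mapsto F(t)'x$ is Lipschitz. By density and \eqref{eq:class}, $F'$ is strongly continuous. The same identity then shows that $F(t)'x$ is continuously differentiable, with derivative $F(t)'(A+\Sigma P(t))x$.

By \eqref{eq:class}, $Y(t)=M(I-G(t)M)^{-1}$ is well defined, self-adjoint and bounded by $K$. The identity
\[
Y(t)-Y(s)=Y(t)\,(G(t)-G(s))\,Y(s)
\]
shows that $Y$ is norm continuous and strongly differentiable, with $\dot Y=YF'\Sigma FY$. Consequently $E=FYF'$ is strongly continuous, $E(0)=M$, and for $x,y\in\operatorname{dom}(A)$,
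\[
\frac{d}{dt}\langle x,Ey\rangle=\langle(A+\Sigma P)x,Ey\rangle+\langle Ex,(A+\Sigma P)y\rangle+\langle Ex,\Sigma Ey\rangle .
\]
Adding the weak form of \eqref{eq:ric} for $P$ shows that $P+E$ is a weak solution of \eqref{eq:ric} with initial value $M$. It is therefore the unique mild solution. \qed

\end{document}
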